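# A Dichotomy for the Number of Cones in SOCP Approximations of Convex Semialgebraic Bodies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iteration bounds of interior point methods for second-order cone programming (SOCP) depend on the number of cones and not on their dimensions. In this work it is determined which convex semialgebraic bodies can be converted to SOCP, up to a relative error $\varepsilon$, with few cones. For every fixed body exactly one of two cases occurs as $\varepsilon\to0$. Either $\exp((\log\varepsilon^{-1})^{1-c})$ cones of dimension polynomial in $1/\varepsilon$ suffice, or $\varepsilon^{-c}$ cones are necessary whatever their dimensions. Here $c>0$ depends on the body. The two cases are separated by a differential condition on the complementary pairs of the scaling limits of the associated cone. Every such body of dimension at most four belongs to the first case, as do linear phase FIR filter constraints. The magnitude constraint on a general FIR filter of length at least nine belongs to the second.

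**Keywords:** second-order cone programming, extended formulation, semialgebraic set, complementarity, filter design

## 1. Introduction and definitions

Many application problems can be converted to second-order cone programming (SOCP) [15, 17]. The iteration bounds of primal-dual interior point methods then involve only the number $k$ of cones: $O(k\log\varepsilon^{-1})$ for long steps [22] and $O(\sqrt k\log\varepsilon^{-1})$ for short steps [18]. Among the problems of Kuo and Mittelmann [15], FIR filter design stands out because it has a continuum of constraints, which they discretize. On a uniform grid, $k$ grows like a power of $1/\varepsilon$. This suggests a general question. Which convex constraints can be converted to SOCP, to accuracy $\varepsilon$, with a number of cones that grows more slowly than every power of $1/\varepsilon$?

For exact conversions, Scheiderer [20] gave an algebraic characterization and showed that every closed convex semialgebraic set in the plane can be converted. Fawzi [10] showed that the $3\times3$ semidefinite cone cannot; see also [2, 19]. For approximate conversions, linear models of size polylogarithmic in $1/\varepsilon$ are known for quadratic cones [4] and, through cyclic polytopes, for univariate polynomial constraints of fixed degree [7]. The lower bounds of [8, 11, 21] concern semidefinite cones of growing order. We know of no earlier criterion for the dependence on $\varepsilon$ that covers all convex semialgebraic bodies.

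This section states such a criterion. Section 2 constructs the models with few cones and Section 3 proves the lower bound. Application problems are classified in Section 4, and the last section lists what remains open.

A quadratic cone is a set $\{v\in\mathbf R^r\mid \|v_{2:r}\|\le v_1\}$ with $r\ge1$. This includes $\mathbf R_+$, and rotated cones are linear images of it. Throughout, $P\subset\mathbf R^{n-1}$ is a compact convex semialgebraic set with $0$ in its interior, and
$$C=\{(t,tp)\mid t\ge0,\ p\in P\}\subset\mathbf R^n .$$
Constants may depend on $P$. The unit ball is $\mathbb B$.

**Definition 1.1.** A *model with $k$ cones* of a set $Q$ is a description
$$Q=\{Fv+d\mid Av=b,\ v\in K^1\times\dots\times K^k\},$$
with real data and quadratic cones $K^i$ of arbitrary dimensions. Let $k_P(\varepsilon)$ be the least $k$ for which some $Q$ with $P\subseteq Q\subseteq(1+\varepsilon)P$ has such a model.

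The distance between closed convex cones is the Hausdorff distance of their intersections with $\mathbb B$. Passing to dual cones preserves it [23]. A cone is *proper* if it is closed, convex, pointed and has interior points.

**Definition 1.2.** A *scaling limit* of $C$ is a proper cone that is a limit of cones $g_iC$ with invertible matrices $g_i$.

**Definition 1.3.** A *linked family* in a proper cone $D$ is a connected real-analytic manifold $Z$ with analytic maps $x:Z\to D$ and $s:Z\to D^*$ of constant rank such that

1. $x(z)^Ts(z)=0$ for all $z$;
2. the vector fields tangent to the fibers of $x$ or to the fibers of $s$, together with their iterated brackets, span every tangent space of $Z$.

The cone $D$ is *twisted* if it has a linked family with $x(z)^Ts(z')\ne0$ for some $z,z'$.

Condition 2 means that any two of the complementary pairs can be joined by changing $x$ and $s$ one at a time. In a cone that is not twisted, each linked family stays in one pair of complementary faces. By analyticity, a family that witnesses twisting still does so on every connected open subset.

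The basic example is the $3\times3$ semidefinite cone, with $x=pp^T$ and $s=\ell\ell^T$, where $p$ is a point and $\ell$ is a line through it in the projective plane.

**Theorem 1.4.** *There is $c>0$, depending on $P$, such that the following holds for all sufficiently small $\varepsilon$.*

*(a) If no scaling limit of $C$ is twisted, then*
$$k_P(\varepsilon)\le\exp\big((\log\varepsilon^{-1})^{1-c}\big).$$
*This bound is met by a model whose numbers of variables and equations are polynomial in $1/\varepsilon$.*

*(b) If some scaling limit of $C$ is twisted, then $k_P(\varepsilon)\ge\varepsilon^{-c}$.*

Part (b) also bounds the size of linear programming models from below. In part (a) it is the number of cones, and hence the barrier parameter, that is small. No subpolynomial bound on the total dimension is claimed.

We use standard semialgebraic geometry [6] and three further facts.

- **(F1)** Let $f,h$ be continuous semialgebraic functions on a compact semialgebraic set, with $f=0$ wherever $h=0$. Then $|f|=O(|h|^\gamma)$ for some $\gamma>0$ (Łojasiewicz [6]).
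- **(F2)** The orbits of a family of analytic vector fields are connected immersed analytic submanifolds. Their tangent spaces are spanned by the fields and their iterated brackets (Nagano). In an orbit of dimension $d$, the points reached from a given point by at most $d$ flows, with arbitrarily short times, form a set with nonempty interior (Krener). See [1].
- **(F3)** A compact set in $\mathbf R^n$ contains at most $n$ points of which all its points are linear combinations with coefficients in $[-1,1]$. To see this, choose a basis of maximal volume and apply Cramer's rule.

A *cone term* is a function $(x,y)\mapsto A(x)^TB(y)$, where $A$ and $B$ take values in one quadratic cone. Products $a(x)b(y)$ with $a,b\ge0$ are cone terms, and multiplying by such a product preserves cone terms. The next lemma is the factorization theorem of [12, 24].

**Lemma 1.5.** *Let $X$ be a finite set of points and $Y$ a finite set of affine functions.*

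*(i) If $Q\supseteq X$ has a model with $k$ cones and all $y\in Y$ are nonnegative on $Q$, then $(x,y)\mapsto y(x)$ is a sum of $k+1$ cone terms.*

*(ii) If $y(x)$ is a sum of $k$ cone terms, then some $Q\supseteq\operatorname{conv}X$, on which all $y\in Y$ are nonnegative, has a model with $k+1$ cones.*

**Proof:** (i) Replace the product cone by its smallest face containing the feasible set. This is again a product $K$ of at most $k$ quadratic cones, and there is now a strictly feasible point. By conic duality, $y(Fv+d)=B(y)^Tv+\gamma(y)$ whenever $Av=b$, with $B(y)\in K$ and $\gamma(y)\ge0$.

(ii) Write $y(x)=A(x)^TB(y)$ with $A,B$ in a product $K$ of $k$ cones. Let $Q$ consist of all $p$ for which some $v\in K$ satisfies $y(p)=v^TB(y)$ for all $y\in Y$. One more cone holds the free variable $p$. □

Fix a nonzero polynomial $f$ that vanishes on $\partial C$. Let $\phi_g$ be $f\circ g^{-1}$, normalized to have a coefficient vector of norm one.

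**Lemma 1.6.** *Suppose $g_iC\to D$ with $D$ proper, and $\phi_{g_i}\to\phi$. Then $D$ is the closure of a union of components of $\{\phi\ne0\}$. In particular, every scaling limit is semialgebraic, and only finitely many belong to a given $\phi$.*

**Proof:** Every point of $\partial D$ is a limit of points of $\partial(g_iC)$, so $\phi$ vanishes on $\partial D$. Each of the finitely many components of $\{\phi\neq0\}$ therefore lies inside $D$ or outside $D$. Those inside are dense in $D$. □

## 2. Existence of models with few cones

In this section we assume that no scaling limit of $C$ is twisted. We first cover the nearly complementary pairs by a few sets described by equality of labels, and then turn these sets into cone terms.

### 2.1. Covering the nearly complementary pairs

Call a cone $D$ *rounded* if each of $D$ and $D^*$ contains a unit ball whose center has norm at most $n^{3/2}$. Every sequence of rounded cones has a subsequence with a rounded, hence proper, limit. The next lemma is a version of Benzécri's normalization [5].

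**Lemma 2.1.** *Let $X\subset C$ and $S\subset C^*$ be finite, with $x^Ts\le\lambda$ on $X\times S$ and $\lambda>0$. There is $g$ such that $gC$ is rounded, $gX\subset\sqrt n\,\mathbb B$ and $g^{-T}S\subset(n+1)\lambda\mathbb B$.*

**Proof:** Let $e$ be the sum of the points of $X$ given by (F3) and a small interior point of $C$. The symmetric convex body $I=\{v\mid e\pm v\in C\}$ contains $X$, and $e^Ts\le(n+1)\lambda$ on $S$. By John's theorem choose $g$ with $\mathbb B\subseteq gI\subseteq\sqrt n\,\mathbb B$. Both inclusions follow, since $\|g^{-T}s\|\le\max_{v\in I}v^Ts=e^Ts$.

Put $D=gC$ and $e'=ge$. Then $e'+\mathbb B\subset D$ and $\|e'\|\le\sqrt n$. Hence $\Sigma=\{s\in D^*\mid s^Te'=1\}$ lies in $\mathbb B$. By (F3) there is $s_0$ with $\|s_0\|\le n$ and $s_0-\Sigma\subset D^*$. Each $x\in D$ then satisfies $(s_0^Tx)e'\pm x\in D$, so $\|x\|\le\sqrt n\,s_0^Tx$. Thus $\sqrt n\,s_0+\mathbb B\subset D^*$. □

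Let $\mathcal W$ be the closure of
$$\{(\phi_g,x,s)\mid gC\text{ is rounded},\ x\in gC\cap\mathbb B,\ s\in(gC)^*\cap\mathbb B\},$$
and let $\mathcal Z$ be the subset where $x^Ts=0$. Both sets are compact and semialgebraic. If $(\phi,x,s)\in\mathcal W$, then $x\in D$ and $s\in D^*$ for one of the finitely many scaling limits $D$ belonging to $\phi$. Write $\pi_1=(\phi,x)$ and $\pi_2=(\phi,s)$.

**Lemma 2.2.** *There are a finite semialgebraic stratification of $\mathcal Z$ and a semialgebraic map $\Pi$ from $\mathcal Z$ to the orthogonal projections of $\mathbf R^n$ such that*
$$\Pi(z)x=x,\qquad \Pi(z)s=0\qquad\text{for } z=(\phi,x,s).$$
*On each stratum, $\Pi$ is continuous, is a function of $\pi_1$ alone, and is also a function of $\pi_2$ alone.*

**Proof:** Partition $\mathcal Z$ into finitely many semialgebraic analytic manifolds on which $\pi_1$ and $\pi_2$ have constant rank. On each of them, consider the analytic vector fields tangent to the fibers of $\pi_1$ or of $\pi_2$. Let $O_z$ be the orbit of $z$. On $O_z$ the polynomial $\phi$ is constant, and $x$ and $s$ have constant rank.

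The orbit is covered by finitely many closed sets $\{x\in D,\ s\in D^*\}$, so one of them has interior points. By (F2), a connected open subset of that set is a linked family in $D$. Since $D$ is not twisted, $x(z')^Ts(z'')=0$ on this subset. By analyticity the same holds for all $z',z''\in O_z$. Let $\Pi(z)$ be the orthogonal projection onto the span of $x(O_z)$. It has the two displayed properties.

Lying in the same component of a fiber is a semialgebraic relation. Hence so is the relation that $z'$ can be reached from $z$ by at most $\dim\mathcal Z$ moves within such components. By (F2) these points $z'$ contain an open subset of $O_z$. Their values $x(z')$ therefore span the range of $\Pi(z)$, and $\Pi$ is semialgebraic.

For $i=1,2$, cylindrical decomposition splits each manifold into finitely many sets on which the fibers of $\pi_i$ are connected. On these sets $\Pi$ is a function of $\pi_i$. Take a common refinement that is a stratification and makes $\Pi$ continuous on each stratum. □

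A *rectangle* in $X\times S$ is a product of subsets. Following [13], a set is *blocky* if it has the form $\{(x,s)\mid u(x)=v(s)\}$ for two labelings $u,v$. Equivalently, it is a union of rectangles, its *blocks*, no two of which share a row or a column. Intersections of blocky sets are blocky.

**Lemma 2.3.** *There are an integer $q\ge2$ and constants $\kappa\in(0,1/2]$ and $\delta_0>0$ with the following property. Let $X,S,\lambda$ be as in Lemma 2.1 and let $0<\delta\le\delta_0$. Then $\{x^Ts\le\delta\lambda\}$ is covered by $q$ blocky sets on which $x^Ts\le\delta^\kappa\lambda$.*

**Proof:** By Lemma 2.1, after a linear change and a rescaling, there is one $\phi$ with $(\phi,x,s)\in\mathcal W$ for all pairs, and the pairs to be covered satisfy $x^Ts\le\delta$. It suffices to obtain $x^Ts\le O(\delta^{\kappa'})$ on the blocky sets for some $\kappa'>0$.

Let $\mathcal Z^d$ be the union of the strata of dimension at most $d$. It is closed. Put $\rho_d(z)=\min\{1,\operatorname{dist}(z,\mathcal Z^{d-1})\}$, with $\rho_0=1$. By (F1) there is $\gamma\in(0,1]$ such that
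$$\operatorname{dist}(w,\mathcal Z)=O((x^Ts)^\gamma),\qquad w=(\phi,x,s)\in\mathcal W,\tag{2.1}$$
$$\rho_d(z)\rho_d(z')\|\Pi(z)-\Pi(z')\|=O(\|\pi_i(z)-\pi_i(z')\|^\gamma),\tag{2.2}$$
for $i=1,2$ and $z,z'$ in the same stratum of dimension $d$. Indeed, the left side of (2.2) extends continuously by zero to the closure of the stratum, and it vanishes wherever the right side does.

Set $r_d=\delta^{\gamma/2}$ for $d=\dim\mathcal Z$, and $r_{d-1}=r_d^{\gamma/4}$ down to $r_{-1}$. Call a point $z$ of a $d$-dimensional stratum $Z_j$ *central* if $\rho_d(z)\ge r_{d-1}/2$. If some central $z\in Z_j$ has $\|\pi_1(z)-(\phi,x)\|\le r_d$, fix one such $z$ and put $\Pi_j(x)=\Pi(z)$. Define $\Pi_j'(s)$ in the same way using $\pi_2$. Then
$$\|(I-\Pi_j(x))x\|\le r_d,\qquad\|\Pi'_j(s)s\|\le r_d.\tag{2.3}$$

In the space of $n\times n$ matrices, take the cubical grid of mesh $r_{d-1}$ and shift it by $ir_{d-1}/(n^2+1)$ in every coordinate, for $i=0:n^2$. For each $j$ and $i$, form the blocky set of pairs for which $\Pi_j(x)$ and $\Pi'_j(s)$ are defined and lie in the same cell of grid $i$. By (2.3), on this set
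$$x^Ts\le2r_d+nr_{d-1}\le(n+2)r_{-1}.$$

It remains to check the covering. Suppose $x^Ts\le\delta$ and put $w=(\phi,x,s)$. By (2.1) there is a least $d$ with $\operatorname{dist}(w,\mathcal Z^d)\le r_d$. For small $\delta$, a nearest point $z\in\mathcal Z^d$ is a central point of a $d$-dimensional stratum $Z_j$. So $\Pi_j(x)$ and $\Pi'_j(s)$ are defined. By (2.2), each is within
$$O(r_d^\gamma/r_{d-1}^2)=O(r_{d-1}^2)$$
of $\Pi(z)$. For small $\delta$, each of the $n^2$ coordinates separates them in at most one grid. Some grid therefore puts them in the same cell. □

Lemma 2.3 gains only a small power, but it can be applied again inside each block.

**Lemma 2.4.** *There is $c_1\in(0,1/2]$ such that, for large $m$, the following holds with some $B$ satisfying $2\le B\le 2^{2m^{1-c_1}}$. Let $X\subset C$ and $S\subset C^*$ be finite, with $x^Ts\le1$ on $X\times S$, and let $\lambda\ge2^{-m}$. Then $\{x^Ts\le\lambda\}$ is covered by at most $\sqrt m$ blocky sets on which $x^Ts\le B\lambda$.*

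**Proof:** Put $B_t=2^{m(1-\kappa)^t}$. We construct $q^t$ covering sets on which $x^Ts\le B_t\lambda$, starting with $X\times S$ for $t=0$. Apply Lemma 2.3 in every block of a given set, with upper bound $B_t\lambda$ and $\delta=1/B_t$. The union over these blocks of their $j$-th blocky sets is blocky. This gives the next stage.

Stop at $t=\lfloor\log m/(2\log q)\rfloor$. Then $q^t\le\sqrt m$. Moreover $B_t\ge2^{\sqrt m}$, so every application was admissible. Take $B=B_t$ and $c_1=-\log(1-\kappa)/(2\log q)$. □

### 2.2. Expressing equality by cones

A single cone term expresses inequality of labels:
$$\mathbf 1[u\ne v]=(1,e_u)^T(1,-e_v),\tag{2.4}$$
where the $e_u$ are distinct standard unit vectors. Equality requires a small additive slack. The proof uses lines through a point as in the local decoding of polynomials [3].

**Lemma 2.5.** *For $m\ge2$, $0<\eta<1$ and $u,v\in\{0,1\}^m$, the function $\mathbf 1[u=v]+\eta$ is a sum of $(m/\eta)^{O(\log m)}$ cone terms, each of dimension at most $2^m+1$.*

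**Proof:** Let $d=\lceil\log_2m\rceil$ and choose a prime $p$ with $dm/\eta\le p-1=O(dm/\eta)$. Identify the bit positions with points $b\in\{0,1\}^d$. Let $\hat u$ be the multilinear polynomial on $\mathbf F_p^d$ with $\hat u(b)=u_b$ at these points and value zero at the other points of $\{0,1\}^d$.

Let $\tau(u,v)$ be the fraction of points of $\mathbf F_p^d$ where $\hat u=\hat v$. It is a nonnegative combination of $p^{d+1}$ indicators of rectangles. Put $z_b=\mathbf 1[u_b\ne v_b]$, which is a sum of two such indicators. We claim
$$\mathbf 1[u=v]+\eta=\tau+\sum_b\tau z_b\mathbf 1[u_{<b}\ne v_{<b}]+\sum_b\Big(\frac\eta m-\tau z_b\Big).\tag{2.5}$$
This holds because $\sum_bz_b\mathbf 1[u_{<b}=v_{<b}]=\mathbf 1[u\ne v]$, and because $\tau=1$ when $u=v$. By (2.4), the first two parts of (2.5) consist of $O(mp^{d+1})$ cone terms.

For the third part, consider the $L=(p^d-1)/(p-1)$ lines $\ell$ through $b$. Let $N_\ell$ count the points of $\ell\setminus\{b\}$ where $\hat u=\hat v$. If $z_b=1$, the restrictions of $\hat u$ and $\hat v$ to $\ell$ are distinct polynomials of degree at most $d$, so $N_\ell\le d$. Now
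$$\frac\eta m-\tau z_b=\Big(\frac\eta m-\frac{dL}{p^d}\Big)+p^{-d}\sum_\ell(d-z_bN_\ell).$$
All summands are nonnegative. The function $d-z_bN_\ell$ depends on $u$ only through the restriction of $\hat u$ to $\ell$. It is therefore a sum of $p^{d+1}$ nonnegative products. The total number of terms is $p^{O(d)}$. □

### 2.3. Construction of the model

**Lemma 2.6.** *Let $X\subset C$ and $S\subset C^*$ have at most $2^{m-1}$ elements each, and let $M(x,s)=x^Ts$ lie in $[2^{-m},1]$. For large $m$, the function $M$ is a sum of $\exp(O(m^{1-c_1}\log^2m))$ cone terms, each of dimension at most $2^m+1$.*

**Proof:** Every blocky set in $X\times S$ can be described by labels of $m$ bits.

*Step 1: a partition.* Let $U_l$ be the union of the blocky sets of Lemma 2.4 for $\lambda=B^{-l}$. Take $U_l=\emptyset$ when $B^{-l}<2^{-m}$. Then
$$\{M\le B^{-l}\}\subseteq U_l\subseteq\{M\le B^{1-l}\}.$$
The $U_l$ decrease from $U_0=X\times S$. Split $U_l\setminus U_{l+1}$ according to the first blocky set of $U_l$ that contains the pair. Each part is one blocky set intersected with at most $2\sqrt m$ complements of blocky sets.

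Split each complement according to the first bit in which the two labels differ, and the value of that bit in the label of $x$. Each of these $2m$ pieces is blocky and lies in a rectangle that is contained in the complement.

We obtain a partition of $X\times S$ into $r_1=\exp(O(\sqrt m\log m))$ blocky sets $E$. Each $E$ lies in $U_l$ and in a rectangle $R_E$ disjoint from $U_{l+1}$, for some $l$. With $\lambda_E=B^{-l-1}$,
$$M>\lambda_E\ \text{ on }R_E,\qquad M\le B^2\lambda_E\ \text{ on }E.\tag{2.6}$$

*Step 2: decomposition on one set $E$.* Call a function *elementary* for $E$ if it equals $B^2\lambda_E\,a(x)b(s)\mathbf 1_E$ with $0\le a,b\le1$. Put
$$W=\sum_E\lambda_E\mathbf 1_{R_E},\qquad\theta=\frac1{2r_1B^2}.$$
We show that $\mathbf 1_E(M-\theta W)$ is a sum of $r_2=O(B^{2n}+r_1)$ elementary functions.

On a block of $E$, (F3) gives $M=\xi(x)^T\zeta(s)$ with at most $n$ coordinates, $|\xi_i|\le1$ and $0\le\zeta_i\le B^2\lambda_E$. Round the entries of $\xi$ down to multiples of $1/(2nB^2)$, and write $\xi=\alpha+\xi'$. Then $\xi'^T\zeta$ is a sum of at most $n$ nonnegative products and is at most $\lambda_E/2$. Consequently
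$$\lambda_E/2\le\alpha^T\zeta\le B^2\lambda_E .$$
The vector $\alpha$ takes $O(B^{2n})$ values, and for each value $\alpha^T\zeta-\lambda_E/2$ is a function of $s$. Different blocks share no rows or columns, so their decompositions combine. Thus $\mathbf 1_E(M-\lambda_E/2)$ is a sum of $O(B^{2n})$ elementary functions.

The remainder is
$$\mathbf 1_E\Big(\frac{\lambda_E}2-\theta W\Big)=\sum_{E'}\mathbf 1_E\Big(\frac{\lambda_E}{2r_1}-\theta\lambda_{E'}\mathbf 1_{R_{E'}}\Big).$$
If $R_{E'}$ meets $E$, then $\lambda_{E'}<B^2\lambda_E$ by (2.6). So every summand is nonnegative. Since the complement of a rectangle is a disjoint union of two rectangles, every summand is a sum of three elementary functions.

*Step 3: distributing the slack.* Add zero functions so that each $E$ has exactly $r_2$ elementary functions, and set $\eta=\theta/(r_2B^2)$. Then
$$M=\sum_E\sum_{i=1}^{r_2}B^2\lambda_E\big(a_{E,i}b_{E,i}\mathbf 1_E+\eta\mathbf 1_{R_E}\big).$$
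Since $E\subseteq R_E$,
$$ab\mathbf 1_E+\eta\mathbf 1_{R_E}=\mathbf 1_{R_E}\big(ab(\mathbf 1_E+\eta)+\eta(1-a)+\eta a(1-b)\big).$$
Apply Lemma 2.5 to $\mathbf 1_E+\eta$. The logarithms of $r_1$, $r_2$ and $1/\eta$ are all $O(m^{1-c_1}\log m)$, which gives the stated count. □

**Proof of Theorem 1.4(a):** Take nets of size $\varepsilon^{-O(1)}$: a set $X_0\subset(1+\varepsilon/4)P$ whose convex hull contains $P$, and a subset $Y_0$ of the polar of $P$ such that
$$\{p\mid w^Tp\le1+\varepsilon/2\text{ for all }w\in Y_0\}\subseteq(1+\varepsilon)P.$$
For $p\in X_0$ and $w\in Y_0$ put
$$x=(1+\varepsilon/4,\ p)\in C,\qquad s=\Big(\frac{1+\varepsilon/2}{1+\varepsilon/4},\ -w\Big)\in C^*.$$
Then $x^Ts=1+\varepsilon/2-w^Tp$ lies between $\varepsilon/4$ and a constant. After scaling, Lemma 2.6 applies with $m=O(\log\varepsilon^{-1})$. Lemma 1.5(ii) gives the required model for any $c<c_1$. □

## 3. Lower bound for twisted limits

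A linked family smooths out functions of the form $f(x)^Tg(s)$. We show that a bounded transform of a cone term is a mixture of such functions, with weight independent of the dimension of the cone. Related arguments with factorization norms and point-line incidences occur in communication complexity [14, 16].

Near a point of a linked family, choose two systems of analytic coordinates centered at that point, $z=(v,t)$ and $z=(u,t')$. Choose them so that the fibers of $s$ are the sets $v=\text{const}$ and the fibers of $x$ are the sets $u=\text{const}$. Let $\mathbf E$ denote expectation over $z$ with a smooth probability density $\chi$ of sufficiently small support near the point.

The next lemma is a form of the smoothing theorem of Christ, Nagel, Stein and Wainger [9]. We prove it by their iteration argument.

**Lemma 3.1.** *There is $\sigma>0$ such that, for small $w$ and all measurable $f,g$ with values in the unit ball of $\mathbf C^r$,*
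$$|\mathbf E\,f(u)^Tg(v+w)-\mathbf E\,f(u)^Tg(v)|=O(\|w\|^\sigma).$$
*The constants are independent of $f$, $g$ and $r$.*

**Proof:** We may assume that $f$ and $g$ vanish outside fixed boxes. Put $G=g(\cdot+w)-g$ and
$$Tf(v)=\int f(u(v,t))\chi(v,t)\,dt.$$
The operator $T$ is bounded on $L^2$, and $TT^*$ is positive semidefinite. Let $l=\dim Z$. By the Cauchy–Schwarz inequality and Hölder's inequality for the spectral measure, the quantity to be estimated is
$$O\big(\langle(TT^*)^lG,G\rangle^{1/(2l)}\big).$$
Furthermore,
$$(TT^*)^lG(v)=\int G(\Gamma(v,\vartheta))\chi_l(v,\vartheta)\,d\vartheta.$$
Here $\vartheta=(t_1,t_1',\dots,t_l,t_l')$ parametrizes $2l$ alternating moves along the two kinds of fibers, $\Gamma$ is the $v$-coordinate of the endpoint, and $\chi_l$ is smooth. If the support of $\chi$ is small, then $\Gamma$ is analytic on a box containing the support of $\chi_l$.

By (F2), the image of $\Gamma(0,\cdot)$ has interior points. By Sard's theorem, some minor $J(v,\vartheta)$ of $\partial_\vartheta\Gamma$ of order $\dim v$ is not identically zero. As $J$ is analytic, the part of the support where $|J|\le2\rho$ has measure $O(\rho^{\sigma_0})$ for some $\sigma_0>0$.

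Let $\omega$ be a smooth cutoff that vanishes on $[-1,1]$ and equals one outside $[-2,2]$. Replacing $\chi_l$ by $\omega(J/\rho)\chi_l$ changes $\langle(TT^*)^lG,G\rangle$ by $O(\rho^{\sigma_0})$.

For fixed $v$, let $\nu$ be the image of the measure $\omega(J/\rho)\chi_l\,d\vartheta$ under $\Gamma(v,\cdot)$. By Cramer's rule, there are vector fields $V_i$ in $\vartheta$ with $V_i\Gamma=e_i$ whose coefficients are analytic functions divided by $J$. Integration by parts with these fields shows that each partial derivative of $\nu$ has total variation $O(\rho^{-2})$. Hence $\|\int G\,d\nu\|=O(\|w\|\rho^{-2})$. Choose $\rho=\|w\|^{1/4}$. □

Define $\psi(y)=y/(1+y)^2$ for $y\ge0$. It is $1$-Lipschitz and satisfies $\psi(y)\le y$. On $[0,1]$ it satisfies $\psi(y)\ge y/4$.

**Lemma 3.2.** *Let $A(u)$ and $B(v)$ be measurable with values in one quadratic cone, and let $\mu>0$ and $0<\beta\le1$. Put $h=\psi\big((A^TB+\beta A_1B_1)/\mu\big)$. Then*
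$$|\mathbf E\,h(u,v+w)-\mathbf E\,h(u,v)|=O\big(\|w\|^\sigma\log(2/\beta)\big),$$
*with a constant independent of $A$, $B$, $\mu$, $\beta$ and the dimension.*

**Proof:** Write the argument of $\psi$ as $a(u)b(v)(1-\theta\alpha(u)^T\alpha'(v))$, where $a,b\ge0$, $\theta=1/(1+\beta)$ and $\|\alpha\|,\|\alpha'\|\le1$. Fourier inversion for the logistic density gives
$$\psi(y)=\int_{\mathbf R}y^{i\xi}\frac{\xi}{2\sinh\pi\xi}\,d\xi,$$
with the convention $0^{i\xi}=0$. Next,
$$(1-\theta\alpha^T\alpha')^{i\xi}=\sum_{j\ge0}\binom{i\xi}j(-\theta)^j(\alpha^{\otimes j})^T\alpha'^{\otimes j}.$$
For $j\ge1$,
$$\Big|\binom{i\xi}j\Big|=\frac{|\xi|}j\prod_{r<j}\Big(1+\frac{\xi^2}{r^2}\Big)^{1/2}\le\frac{|\xi|}j\Big(\frac{\sinh\pi\xi}{\pi\xi}\Big)^{1/2}.$$
This bound is integrable against $\xi/\sinh\pi\xi$, and $\sum_{j\ge1}\theta^j/j=\log(1+1/\beta)$. Apply Lemma 3.1 to $f=a^{i\xi}\alpha^{\otimes j}$ and $g=b^{i\xi}\alpha'^{\otimes j}$, then sum and integrate. □

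**Proof of Theorem 1.4(b):** Take a linked family that witnesses twisting of a scaling limit $D$. Work in the coordinates above, and scale so that $\|x\|,\|s\|\le1$.

The analytic function $x(u)^Ts(v+w)$ of $(z,w)$ is nonnegative, vanishes at $w=0$, and is not identically zero. Choose a direction $w_0$ along which it does not vanish identically. Factor out the largest power of $\rho$ from its restriction to $w=\rho w_0$, and move the base point to where the leading coefficient is nonzero. On the support of $\chi$ we then have, for small $\rho>0$,
$$a_1\rho^N\le x(u)^Ts(v+\rho w_0)\le a_2\rho^N,\tag{3.1}$$
with constants $a_1,a_2>0$ and $N\ge1$.

By Lemma 1.6, $D$ is semialgebraic. The infimum of $\|g\|+\|g^{-1}\|$ over all $g$ with $\operatorname{dist}(gC,D)\le\eta$ is thus a semialgebraic function of $\eta$, and it grows at most polynomially in $1/\eta$. So for some $L$ and all small $\eta$, there is such a $g$ with $\|g\|,\|g^{-1}\|\le\eta^{-L}$. Given $\varepsilon$, set $\eta=\varepsilon^{1/(2L+1)}$.

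Approximate $x(u)$ and $s(v)$ within $2\eta$ by step functions $\tilde x(u)\in gC\cap\mathbb B$ and $\tilde s(v)\in(gC)^*\cap\mathbb B$. Put $\hat x=g^{-1}\tilde x\in C$ and $\hat s=g^T\tilde s\in C^*$. Then $\hat x$ is a nonnegative multiple of $(1,p)$ for some $p\in P$. The affine function $p\mapsto(1+\varepsilon)\hat s_1+\hat s_{2:n}^Tp$ is nonnegative on $(1+\varepsilon)P$. With $k=k_P(\varepsilon)$, Lemma 1.5(i) gives
$$M(u,v):=\hat x^T\hat s+\varepsilon\hat x_1\hat s_1=\sum_{i=1}^{k+1}A^i(u)^TB^i(v),\qquad |M-x^Ts|\le5\eta.$$
In particular, $M\le2$.

We normalize each term. If $\mathbf EA^i$ is interior to its cone, a cone automorphism maps it to the first unit vector; apply the inverse transpose to $B^i$. Otherwise $A^i$ lies almost surely on one ray. The term then vanishes or can be written with the cone $\mathbf R_+$, and the same normalization applies. Afterwards $\mathbf EA^i_1=1$, and $B_1^i(v_0)=\mathbf E\,A^i(u)^TB^i(v_0)\le2$ for each fixed $v_0$. Therefore
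$$\mathbf E\,A_1^i(u)B_1^i(v+w)\le2\quad\text{for all small }w.\tag{3.2}$$

Choose $\rho$ with $a_1\rho^N=45\eta$, and put $w=\rho w_0$ and $\mu=(45a_2/a_1+5)\eta$. On the support of $\chi$, (3.1) gives
$$M(u,v)\le5\eta,\qquad40\eta\le M(u,v+w)\le\mu.$$
Thus $\sum_i\psi((A^i)^TB^i/\mu)$ is at most $5\eta/\mu$ at $(u,v)$ and at least $10\eta/\mu$ at $(u,v+w)$.

Now add $\beta A_1^iB_1^i$ to each term, with $\beta=\eta/(k+1)$. By (3.2), this changes each of the two expectations by at most $2\eta/\mu$. Their difference remains at least $\eta/\mu$, which is a positive constant. Lemma 3.2 yields
$$1=O\big((k+1)\rho^\sigma\log(2(k+1)/\eta)\big).$$
Since $\rho$ is a constant times a positive power of $\varepsilon$, it follows that $k\ge\varepsilon^{-c}$ for some $c>0$. □

## 4. Application problems

### 4.1. Bodies of small dimension

**Corollary 4.1.** *Every convex semialgebraic body of dimension at most four belongs to case (a). Some body of dimension five belongs to case (b).*

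**Proof:** The $3\times3$ semidefinite matrices of trace one give the second statement. For the first, suppose that a linked family witnesses twisting in dimension $n\le5$. Shrink it so that $x,s\ne0$, the fibers are connected, and all ranks below are constant. By (F2), an object that is constant on both kinds of fibers is constant.

Let $T(z)$ be the span of $x(z)$ and the image of $dx_z$. It is constant on the fibers of $x$. The nonnegative function $z'\mapsto x(z')^Ts(z)$ vanishes at $z$, so $s(z)\perp T(z)$. Let $N(z)$ be the span of $s$ over the $x$-fiber through $z$, and let $N'(z)$ be the span of $x$ over the $s$-fiber. Then $N\perp T$.

If $\dim N=1$, the ray of $s$ is constant and the family does not witness twisting. Hence $\dim N\ge2$, and likewise $\dim N'\ge2$. The rays of $x$ sweep out a projective manifold $\Sigma$ of dimension $\dim T-1$. If $\Sigma$ were a curve, each $s$-fiber would sweep out an arc of it, and $s(z)$ would vanish on all of $\Sigma$ by analyticity. So $\dim T\ge3$.

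Since $n\le5$, we obtain $\dim T=3$ and $\dim N=2$. By symmetry, $\dim N'=2$. Thus $N'(z)$ is a projective line with a segment through $x(z)$ in the surface $\Sigma$. It is not constant on the $x$-fibers, for otherwise it would be constant and $\Sigma$ would be a line.

So infinitely many lines of $\Sigma$ pass through each point of an open subset. The second fundamental form vanishes in their directions, and hence vanishes identically. Therefore $T$ is constant, and every $s(z)$ is orthogonal to every $x(z')$. This is a contradiction. □

### 4.2. Semi-infinite linear constraints

**Corollary 4.2.** *If $P$ or its polar is the convex hull of a compact semialgebraic set of dimension at most one, then $P$ belongs to case (a).*

**Proof:** The criterion is invariant under duality, so let $P$ be such a convex hull. Let $D=\lim g_iC$ be a scaling limit. The cones $g_iC$ are generated by curves on the unit sphere that belong to one semialgebraic family. These curves can be covered by $O(1/\rho)$ balls of radius $\rho$, uniformly in $i$ [25]. A Hausdorff limit of a subsequence has the same property, and it generates $D$ because $D$ is pointed. By Lemma 1.6, the unit extreme vectors of $D$ therefore form finitely many points and analytic arcs.

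Write each $x\in D$ as $\sum_{i\le n}x_i$, where each $x_i$ is zero or extreme and depends semialgebraically on $x$. On a connected open subset of any linked family, each $x_i$ is analytic and is either zero or has its ray in one of these points or arcs. Moreover $x_i(z)^Ts(z)=0$.

If the ray of $x_i$ is constant on the $s$-fibers, then it is constant. Otherwise, after shrinking, it moves along its arc on every $s$-fiber, and $s(z)$ vanishes on the whole arc. In both cases $x_i(z')^Ts(z)=0$ for all $z,z'$. So $D$ is not twisted. □

**Example 1.** The amplitude of the linear phase FIR filter in [15] is a polynomial in $\cos(\omega/2)$. For a fixed length and fixed, strictly feasible bounds on the passband and stopband, the feasible coefficients form a body in case (a). Sharper bounds for polynomial constraints follow from [7]; Corollary 4.2 allows arbitrary semialgebraic curves.

### 4.3. FIR filters without linear phase

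**Corollary 4.3.** *For every fixed $r\ge9$, the body*
$$P_r=\Big\{h\in\mathbf R^r\ \Big|\ \Big|\sum_{j=0}^{r-1}h_je^{-ij\omega}\Big|\le1\text{ for all }\omega\Big\}$$
*belongs to case (b).*

**Proof:** A model restricts to a central section, so it suffices to take $r=9$. After multiplication by $e^{4i\omega}$, the frequency response is $R+iI$. Here $R$ is an arbitrary cosine polynomial and $I$ an arbitrary sine polynomial, both of degree at most four. Substitute $R=t-\delta^2a$ and $I=\delta y$. The cone $C$ becomes
$$\{(t,a,y)\mid t\ge0,\ y^2\le a(2t-\delta^2a)\text{ for all }\omega\}.$$
As $\delta\downarrow0$, these cones increase to a dense subset of the proper cone
$$D=\{(t,a,y)\mid t\ge0,\ a\ge0,\ y^2\le2ta\text{ for all }\omega\}.$$
So $D$ is a scaling limit.

For $y=y_1\sin\omega+y_2\sin2\omega$, the point $x=(1,y^2/2,y)$ lies in $D$. The functional
$$s_{\omega,\lambda}(t,a,y)=a(\omega)-\lambda y(\omega)+\lambda^2t/2$$
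lies in $D^*$, and its value at $x$ is $(y(\omega)-\lambda)^2/2$. Take $z=(y_1,y_2,\omega)$ with $0<\omega<\pi$, and $\lambda=y(\omega)$. The fibers of $x$ and of $s$ are tangent to
$$\partial_\omega\qquad\text{and}\qquad\sin2\omega\,\partial_{y_1}-\sin\omega\,\partial_{y_2},$$
respectively. These two fields and their bracket have determinant $\pm2\sin^3\omega\ne0$. Hence $D$ is twisted. □

## 5. Conclusion

For a fixed convex semialgebraic body, the number of quadratic cones needed for accuracy $\varepsilon$ is either at most $\exp((\log\varepsilon^{-1})^{1-c})$ or at least $\varepsilon^{-c}$. A twisted scaling limit is the only obstruction to the first case. It first appears in dimension five, and it separates linear phase filter constraints from general magnitude constraints.

Two questions remain. We do not know whether the bound in case (a) can always be made polylogarithmic. We also do not know whether the same criterion governs the total dimension of the model, or the size of linear programming models. Our construction uses cones of large dimension in (2.4).
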